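\documentclass[aps,prx,amsmath,amssymb,reprint,floatfix]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{braket}
\newtheorem{theorem}{Theorem}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\ii}{\mathrm{i}}
\begin{document}

\title{Limits of entanglement generation in Dyson's three-fold way}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study how much entanglement a gate can generate when it obeys a time-reversal symmetry. The gate acts on two qudits of equal dimension $d$, and time reversal acts on each qudit separately. In Dyson's unitary and orthogonal classes, the normalised entangling power reaches one for all $d\geq3$. We show that the symplectic class, which requires even $d$, contains no such gate and no dual-unitary gate, because Kramers symmetry forces at least $d$ operator Schmidt coefficients to vanish. This limits the entangling capacity to $\ln[d(d-1)]$ and the entangling power to $1-1/[(d-1)(d^2-1)]$. We construct gates that attain the first limit in every even dimension. We attain the second limit exactly whenever $d$ is an even square and the order of a skew Hadamard matrix, which includes $d=4,16,64,\ldots$, and up to $O(d^{-4})$ in every even dimension. The smallest loss of entangling power compatible with Kramers symmetry is therefore $d^{-3}+O(d^{-4})$.
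\end{abstract}
\maketitle

\section{Introduction}

A quantum circuit builds up entanglement one gate at a time, so that the strength of the gates sets the pace of the many-body dynamics. Two measures of this strength are in common use. The \emph{entangling power} is the mean entanglement produced from random product states \cite{ZZF,Zanardi}. The \emph{entangling capacity} is the largest possible increase of the entanglement entropy, with ancillas allowed \cite{BHLS,Nielsen}. The gates that maximise these measures have become central to the study of quantum chaos. Dual-unitary gates have maximal capacity, and yield solvable circuits with the largest entanglement velocity \cite{BKP,ZhouHarrow,Review}. Among them, the 2-unitary gates, also known as perfect tensors, have maximal entangling power \cite{Goyeneche}. Orthogonal Latin squares provide such gates in all local dimensions $d\neq2,6$ \cite{Clarisse}, and quantum constructions cover $d=6$ \cite{Rather,Gross}.

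Symmetry can obstruct these optimal gates. There is, for instance, no SU(2)-invariant perfect tensor with four legs \cite{Li}, while spatial symmetries \cite{Mestyan} and diagonal symmetries \cite{SinghNechita} leave room for many dual-unitary gates. The most basic classification is Dyson's three-fold way, in which time reversal is absent, squares to $+1$, or squares to $-1$ \cite{Dyson}. Kalsi, Romito and Schomerus \cite{KRS} compared two-qubit gates from the corresponding circular unitary, orthogonal and symplectic ensembles (CUE, COE and CSE). They showed that the mean entangling power decreases in this order, and found numerically that the critical measurement rate of monitored circuits follows suit. They also observed that a CSE gate has only one nonvanishing Cartan parameter. Later work has treated monitored circuits of the orthogonal class in general dimension \cite{Khanna}, and operator spreading for gate distributions with orthogonal or symplectic invariance \cite{TanBrouwer}. These studies concern ensemble averages. They leave open how much of the suppression is forced by the symmetry, and how much can be undone by a better choice of gate.

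Here we address this question for two qudits of equal dimension $d$, with a time reversal that acts on each qudit separately, as it does in Ref.~\cite{KRS}. In the orthogonal class, known designs undo the suppression completely. In the symplectic class, where $d$ is even, we prove that a loss always remains: the capacity is at most $\ln[d(d-1)]$, and the normalised entangling power is at most
\begin{equation}
e_*(d)=1-\frac{1}{(d-1)(d^2-1)}.
\label{eq:estar}
\end{equation}
These bounds follow from a count of zero modes. Most of our work goes into showing that they are sharp, for which the usual permutation gates are insufficient. We attain the capacity bound for every even $d$. We attain $e_*(d)$ exactly for infinitely many square dimensions, and within $O(d^{-4})$ for every even $d$. To our knowledge, neither the bounds nor the optimal gates were known for any $d>2$.

Section \ref{sec:limits} introduces the two measures, derives the bounds, and applies them to monitored circuits. Section \ref{sec:optimal} presents the optimal gates, and Section \ref{sec:conclusions} gives our conclusions. Appendix \ref{app:flat} contains the construction that attains the capacity bound, and Appendix \ref{app:monomial} treats permutation gates.

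\section{\label{sec:limits}Limits on local entanglement generation}

We first express the strength of a gate through two rearrangements of its matrix elements, and then examine how each symmetry class constrains them.

\subsection{Entanglement characteristics of a gate}

For a unitary $U$ on $\mathbb{C}^d\otimes\mathbb{C}^d$, $d\geq2$, write $U_{ij,kl}=\bra{ij}U\ket{kl}$. The realignment and the partial transpose are defined by
\begin{equation}
U^R_{ik,jl}=U^\Gamma_{il,kj}=U_{ij,kl}.
\end{equation}
The gate is dual-unitary if $U^R$ is unitary, and 2-unitary if $U^\Gamma$ is unitary as well. The eigenvalues $\lambda_n$ of $U^RU^{R\dagger}$ are the operator Schmidt coefficients. They sum to $d^2$, and the number $r$ of nonzero ones is the operator Schmidt rank.

Let $\rho$ be the reduced state of one qudit after $U$ has acted on a product of two independent, uniformly distributed pure states. Zanardi's formula \cite{Zanardi} gives the normalised entangling power as
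\begin{align}
e(U)&\equiv\frac{d+1}{d-1}\,\overline{1-\tr\rho^2}
=1-\frac{\Delta(U)}{d^2(d^2-1)},
\label{eq:e}\\
\Delta(U)&=\|U^RU^{R\dagger}-\openone\|^2+\|U^\Gamma U^{\Gamma\dagger}-\openone\|^2,
\label{eq:Delta}
\end{align}
with the Hilbert-Schmidt norm. Thus $e=1$ exactly for 2-unitary gates. For qubits, $e$ is $3/2$ times the mean squared concurrence used in Ref.~\cite{KRS}, and cannot exceed $2/3$.

The entangling capacity is
\begin{equation}
\mathcal{E}(U)=\sup_\psi\,[S(U\psi)-S(\psi)],
\end{equation}
where each qudit may be accompanied by a finite-dimensional ancilla, $\psi$ is any pure state, and $S$ is the von Neumann entanglement entropy between the two sides. It obeys the standard bounds \cite{BHLS,Nielsen}
\begin{equation}
-\sum_n\frac{\lambda_n}{d^2}\ln\frac{\lambda_n}{d^2}\leq\mathcal{E}(U)\leq\ln r.
\label{eq:capacity}
\end{equation}
The lower bound is the entropy obtained when each qudit starts out maximally entangled with its own ancilla. For the upper bound, projection onto the typical subspace approximates $\psi^{\otimes n}$, with vanishing error, by a state of Schmidt rank $\exp[nS(\psi)+o(n)]$. The gates multiply this rank by at most $r^n$, and Fannes' inequality gives $nS(U\psi)\leq nS(\psi)+n\ln r+o(n)$.

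Time reversal is an antiunitary operator $T=JK$ with $T^2=\pm1$, where $K$ is complex conjugation. We assume throughout that $J$ is a tensor product of two single-qudit unitaries. The choice in Ref.~\cite{KRS} is $J=\openone$ for the COE and $J=\ii\sigma_y\otimes\openone$ for the CSE. The orthogonal ($+$) and symplectic ($-$) classes consist of all gates with $TUT^{-1}=U^\dagger$, and the unitary class consists of all gates. Since $J^T=\pm J$, the symmetry condition is equivalent to
\begin{equation}
A^T=\pm A,\qquad A=UJ.
\label{eq:A}
\end{equation}
An antisymmetric unitary has even order, so that the symplectic class requires even $d$. Because $J$ is local, $A$ and $U$ have the same $\lambda_n$, $\Delta$, $e$ and $\mathcal{E}$. We therefore work with $A$ from now on.

\subsection{Unitary and orthogonal classes}

Symmetric 2-unitary gates can be assembled from known results for all $d\geq3$. A Latin square $L$ is self-orthogonal if the pairs $(L(i,k),L(k,i))$ are all distinct. Such squares exist for every order other than $2$, $3$ and $6$ \cite{BCH}. Among the quadruples
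\begin{equation}
(i,j,k,l)=(i,\,L(i,k),\,k,\,L(k,i)),
\label{eq:sols}
\end{equation}
any two positions display every ordered pair of symbols exactly once. Setting $A_{ij,kl}=1$ on these quadruples, and zero elsewhere, makes $A$, $A^R$ and $A^\Gamma$ permutation matrices \cite{Clarisse}. Exchanging $i$ and $k$ shows that $A^T=A$.

For $d=3$ we take
\begin{equation}
A_{ij,kl}=\tfrac13\exp[2\pi\ii(ik-jl+il+jk)/3],
\end{equation}
which is symmetric, and whose exponent couples the rows and columns nondegenerately in all three arrangements. For $d=6$ we take the sparse 2-unitary gate of Gross and Goedicke [Theorem 1 and Eq.~(10) of Ref.~\cite{Gross}]. It is diagonal in the Bell basis $\sum_x\omega^{px}\ket{x,x-q}/\sqrt6$ with $\omega=\exp(2\pi\ii/6)$, and its eigenvalues depend on $p$ only through $p^2$ modulo $3$ and $p$ modulo $2$. Transposition acts on the Bell projectors as $p\to-p$, so that this gate is symmetric.

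Hence both classes reach $e=1$ and $\mathcal{E}=\ln d^2$ for $d\geq3$. For qubits, the symmetric iSWAP gate reaches the unrestricted maxima $e=2/3$ and $\mathcal{E}=\ln4$.

\subsection{Symplectic class}

The minus sign in Eq.~\eqref{eq:A} changes this picture.

\begin{theorem}\label{thm:bound}
For even $d$, every gate in the symplectic class obeys
\begin{equation}
r\leq d(d-1),\quad \mathcal{E}\leq\ln[d(d-1)],\quad e\leq e_*(d).
\end{equation}
In particular, no such gate is dual-unitary. The equality $e=e_*(d)$ holds if and only if $A^\Gamma$ is unitary and $d(d-1)$ of the coefficients $\lambda_n$ equal $d/(d-1)$.
\end{theorem}

To prove this, we note that
\begin{equation}
A^R_{ki,lj}=A_{kl,ij}=-A_{ij,kl}=-A^R_{ik,jl}.
\label{eq:mirror}
\end{equation}
Thus $A^R$ anticommutes with the swap operator. It maps the symmetric subspace, of dimension $d(d+1)/2$, into the antisymmetric subspace, of dimension $d(d-1)/2$, and conversely. Each of these two blocks has rank at most $d(d-1)/2$. This bounds $r$, and by Eq.~\eqref{eq:capacity} also $\mathcal{E}$. The Cauchy-Schwarz inequality now gives
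\begin{equation}
\Delta\geq\sum_n\lambda_n^2-d^2\geq\frac{d^4}{d(d-1)}-d^2=\frac{d^2}{d-1}.
\label{eq:Deltabound}
\end{equation}
The first inequality is saturated exactly when $A^\Gamma$ is unitary, and the second exactly when there are $d(d-1)$ equal nonzero coefficients. Inserting this into Eq.~\eqref{eq:e} completes the proof.

In physical terms, Kramers symmetry in the time direction becomes a chiral symmetry in the space direction. The $d$ zero modes are counted in the same way as on a bipartite lattice with unequal sublattices \cite{Sutherland}. For $d=2$ the theorem gives $r\leq2$, in agreement with the single Cartan parameter found in Ref.~\cite{KRS}. Since $e_*(2)=2/3$, the obstruction lowers the maximal entangling power only from $d=4$ onwards.

\subsection{Entanglement growth in monitored circuits}

Consider the periodic brickwork circuit of Ref.~\cite{KRS}, with qudits in place of qubits, arbitrary gates from the symplectic class, and a product initial state. In each time step, two gates cross the boundary of a half-chain. All other gates, and all single-site measurement projectors, act on one side only and cannot raise the Schmidt rank of the state. After $\tau$ steps we therefore have
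\begin{equation}
S(\tau)\leq2\tau\ln[d(d-1)]
\label{eq:growth}
\end{equation}
on every trajectory and at every measurement rate. For qubits, this is half of the growth rate $4\ln d$ reached by unmonitored dual-unitary circuits \cite{ZhouHarrow,Review}, which do exist in the orthogonal class \cite{BKPsff}. We do not claim that Eq.~\eqref{eq:growth} can be saturated over many time steps.

\section{\label{sec:optimal}Optimal gates in the symplectic class}

We next ask whether Theorem \ref{thm:bound} is sharp. The natural candidates are permutation matrices decorated with phases, as these are optimal in the other two classes for almost all $d$. Appendix \ref{app:monomial} shows that every antisymmetric matrix of this kind has
\begin{equation}
\Delta\geq2d.
\label{eq:monomial}
\end{equation}
This exceeds the bound \eqref{eq:Deltabound} for all $d\geq4$, asymptotically by a factor of two, so that different constructions are needed.

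\subsection{Entangling capacity in every even dimension}

\begin{theorem}\label{thm:capacity}
For every even $d$, the symplectic class contains a gate with $d(d-1)$ equal nonzero operator Schmidt coefficients. The maximal entangling capacity in this class is therefore exactly $\ln[d(d-1)]$.
\end{theorem}

The second statement follows from the first by Eq.~\eqref{eq:capacity} and Theorem \ref{thm:bound}. The gate is constructed in Appendix \ref{app:flat}. The idea is to start from a signed swap, which is antisymmetric on the states $\ket{ij}$ with $i\neq j$ and supplies $d(d-1)$ coefficients equal to one. The remaining states $\ket{ii}$ carry a total weight $d$, which has to be spread evenly over these coefficients. We achieve this by a chain of rotations, each of which leaves the amount $1/(d-1)$ behind and passes the rest on. This resembles the spectral-tetris construction of tight frames \cite{Tetris}, with the added requirement that two arrangements of the same array be controlled at once.

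\subsection{Entangling power in square dimensions}

To attain $e_*(d)$, we also need $A^\Gamma$ to be unitary. For this we use a skew conference matrix $C$ of order $d$, defined by
\begin{equation}
C^T=-C,\quad |C_{ik}|=1\ \ (i\neq k),\quad CC^\dagger=(d-1)\openone.
\end{equation}
For real $C$, these conditions say that $\openone+C$ is a skew Hadamard matrix. Complex entries are also allowed.

\begin{theorem}\label{thm:square}
If $d=s^2$ is even and a skew conference matrix of order $d$ exists, the maximal entangling power in the symplectic class is exactly $e_*(d)$.
\end{theorem}

We regard the second qudit as $\mathbb{C}^s\otimes\mathbb{C}^s$, and denote the swap of these two factors by $\Sigma$. Let $W_1,\ldots,W_d$ be the $s^2$ generalised Pauli matrices on $\mathbb{C}^s$, which are unitary and obey $\tr W_i^\dagger W_k=s\,\delta_{ik}$. The gate is
\begin{equation}
\begin{aligned}
A&=\frac{1}{\sqrt{d-1}}\sum_{i,k}C_{ik}\ket{i}\bra{k}\otimes V_{ik},\\
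V_{ik}&=(W_i\otimes W_k^T)\,\Sigma.
\end{aligned}
\label{eq:gate}
\end{equation}
It records the input and output labels of the first qudit on the two wires of the second by dense coding \cite{BennettWiesner}, in the spirit of the biunitary compositions of Ref.~\cite{ReutterVicary}.

Four properties need to be checked. First,
\begin{equation}
V_{ik}^T=\Sigma\,(W_i^T\otimes W_k)=V_{ki},
\end{equation}
so that $A$ inherits the antisymmetry of $C$. Second, $V_{ik}=(W_i\otimes\openone)\Sigma(W_k^T\otimes\openone)$, which gives
\begin{equation}
A=\Phi\,\frac{C\otimes\Sigma}{\sqrt{d-1}}\,\Phi^T,\quad
\Phi=\sum_i\ket{i}\bra{i}\otimes W_i\otimes\openone.
\label{eq:factor}
\end{equation}
Hence $A$ is unitary. Third, the partial transpose replaces $V_{ik}$ by $V_{ki}=(\openone\otimes W_i^T)\Sigma(\openone\otimes W_k)$. Therefore $A^\Gamma$ also has the form \eqref{eq:factor}, with $\openone\otimes W_i^T$ in place of $W_i\otimes\openone$, and is unitary. Finally, row $ik$ of $A^R$ lists the elements of $C_{ik}V_{ik}/\sqrt{d-1}$, and $\tr V_{ik}^\dagger V_{i'k'}=d\,\delta_{ii'}\delta_{kk'}$. It follows that
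\begin{equation}
A^RA^{R\dagger}=\frac{d}{d-1}\sum_{i\neq k}\ket{ik}\bra{ik}.
\end{equation}
These are the equality conditions of Theorem \ref{thm:bound}, which proves Theorem \ref{thm:square}.

Skew Hadamard matrices exist for all orders $2^a$, and for all multiples of four below $356$ \cite{Cati}. For a prime power $q\equiv3\pmod4$, there is one of order $q+1$ \cite{Paley}, and one of order $n$ yields one of order $n(q+1)$ (Ref.~\cite{Williamson}; see Theorem 9 of Ref.~\cite{Cati}). The bound $e_*(d)$ is thus attained for
\begin{equation}
d=4^a\ \ (a\geq1),\qquad d=(q+1)^2,
\label{eq:families}
\end{equation}
and for all even squares up to $400$. The skew Hadamard conjecture would extend this to every even square. In the smallest case $d=4$, the maximal entangling power is $44/45$. The bound is also attained for $d=2$, by
\begin{equation}
A=\ii\ket{00}\bra{11}-\ii\ket{11}\bra{00}+\ket{10}\bra{01}-\ket{01}\bra{10}.
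\label{eq:qubit}
\end{equation}

\subsection{Entangling power in every even dimension}

The exact solutions can be combined into gates of any large even dimension.

\begin{theorem}\label{thm:all}
There is an absolute constant $c$ such that, for every even $d$, the maximal entangling power in the symplectic class obeys
\begin{equation}
e_*(d)-c\,d^{-4}\leq e_{\max}\leq e_*(d).
\end{equation}
\end{theorem}

The proof has a combinatorial part and an arithmetic part. The combinatorial part adapts the pairwise balanced designs of Bose, Shrikhande and Parker \cite{BSP}. Let $q$ be a prime power, and suppose that
\begin{equation}
d=h_1+\cdots+h_n,\qquad 7\leq n\leq q,
\label{eq:partition}
\end{equation}
where $h_1=\cdots=h_7=q$ and all $h_a\leq q$. Given antisymmetric unitaries $A_a$ on $\mathbb{C}^{h_a}\otimes\mathbb{C}^{h_a}$, we construct an antisymmetric unitary $A$ with
\begin{equation}
\Delta(A)=\sum_a\Delta(A_a).
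\label{eq:additive}
\end{equation}

Choose $n$ vertical lines in the plane $\mathbb{F}_q^2$, and a group of $h_a$ points on the $a$th line. These $d$ points label the basis of a qudit. Two points from different groups lie on exactly one nonvertical line. Each nonvertical line contains at most one point of each group, and at least seven of the chosen points in total. Its chosen points can therefore serve as the symbols of a self-orthogonal Latin square $L$. Self-orthogonality makes the diagonal entries distinct, so that after renaming the entries we have $L(i,i)=i$. The quadruples \eqref{eq:sols} with $i=k$ are then constant. Those with $i\neq k$ consequently display, in any two positions, every ordered pair of distinct symbols exactly once.

Number the points in any way, and set $A_{ij,kl}=\mathrm{sgn}(i-k)$ on the quadruples with $i\neq k$ of all nonvertical lines. Use the elements of $A_a$ when all four labels lie in group $a$, and set all other elements to zero. This matrix is antisymmetric. On the pairs of labels from different groups, each of $A$, $A^R$ and $A^\Gamma$ is a signed permutation matrix. On the pairs within group $a$, they equal $A_a$, $A_a^R$ and $A_a^\Gamma$. Hence $A$ is unitary, and Eq.~\eqref{eq:additive} holds.

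Call a dimension $h$ \emph{exact} if the bound \eqref{eq:Deltabound} is attained in it. If all $h_a$ are exact, we can achieve
\begin{equation}
\Delta(A)=\sum_a\frac{h_a^2}{h_a-1}\leq\sum_a(h_a+2)=d+2n.
\label{eq:glued}
\end{equation}

The arithmetic part shows that $n$ can be kept bounded. Hua's asymptotic formula for sums of polynomial values at primes (Chapter VII of Ref.~\cite{Hua}) implies that the number of solutions of
\begin{equation}
M=(p_1+1)^2+\cdots+(p_5+1)^2
\end{equation}
in primes is $O(M^{3/2}/\ln^5M)$. By the prime number theorem for arithmetic progressions, the number of quintuples of primes $p_a\equiv3\pmod4$ with $M\leq X$ is at least a constant times $X^{5/2}/\ln^5X$ for large $X$. Dividing these estimates, we see that the values $M$ taken by such quintuples have positive lower density. These values are even, and by Eq.~\eqref{eq:families} each is a sum of five exact dimensions.

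The numbers $M/2$, together with $0$ and $1$, thus form a set of positive Schnirelmann density. By Schnirelmann's theorem, every natural number is a sum of a bounded number of elements of such a set \cite{Nathanson}. The dimension $2$ is exact by Eq.~\eqref{eq:qubit}. Hence there is a constant $n_0$ such that every positive even number is a sum of at most $n_0$ exact dimensions.

For large even $d$, now choose $q=4^a$ with $7q\leq d<28q$. Then $d$ is a sum of between $7$ and $27$ copies of $q$ and an even remainder below $q$. Splitting the remainder into exact dimensions gives a partition \eqref{eq:partition} with $n\leq27+n_0\leq q$. By Eq.~\eqref{eq:glued}, $\Delta$ exceeds $d^2/(d-1)$ by at most a constant, and Eq.~\eqref{eq:e} gives Theorem \ref{thm:all}. The finitely many remaining dimensions are covered by enlarging $c$.

A slightly weaker result needs no number theory. Expanding the remainder in base four gives $n\leq27+3a$, and hence explicit gates with $\Delta\leq d+3\log_2d+54$ for all even $d\geq448$.

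\section{\label{sec:conclusions}Conclusions}

We have compared the strongest gates in Dyson's three classes, for two qudits of equal dimension and a time reversal that acts locally. For even $d\geq4$, the results read
\begin{align}
\mathcal{E}_{\max}&=
\left\{
\begin{array}{ll}
\ln d^2, & \mbox{(unitary, orthogonal)}\\
\ln[d(d-1)], & \mbox{(symplectic)}
\end{array}
\right.\\
1-e_{\max}&=
\left\{
\begin{array}{ll}
0, & \mbox{(unitary, orthogonal)}\\
d^{-3}+O(d^{-4}), & \mbox{(symplectic)}
\end{array}
\right.
\end{align}
with $e_{\max}=e_*(d)$ in the symplectic class for the square dimensions of Theorem \ref{thm:square}. The two steps in the ordering of Ref.~\cite{KRS} thus behave differently under optimisation. The disadvantage of the orthogonal class disappears for suitably chosen gates. The disadvantage of the symplectic class is protected by zero modes, and persists for every gate.

Several questions remain open. We have not decided whether $e_*(d)$ is attained in every even dimension, the first unknown case being $d=6$. We also do not know the largest entanglement growth rate of circuits built from symplectic gates with $d>2$, and our bounds do not locate the measurement-induced transition. Finally, one can pose the same optimisation for qudits of unequal dimension, where the count of zero modes changes, and for the remaining classes of the ten-fold way \cite{AZ}.

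\appendix

\section{\label{app:flat}Flat Schmidt spectrum in every even dimension}

Here we prove Theorem \ref{thm:capacity}. Let $d=2m$ and $\eta=1/(d-1)$, and label the basis by $\mathbb{Z}_d$. We call a $2\times2$ matrix \emph{flat} if it is $\sqrt{1+\eta}$ times a unitary. We build $A$ as a direct sum of antisymmetric unitary blocks, such that the rows and columns $ii$ of $A^R$ vanish and the rest of $A^R$ splits into flat blocks. This gives $d(d-1)$ coefficients equal to $1+\eta=d/(d-1)$.

Whenever we specify an element of $A$, the transposed element is fixed by antisymmetry. Unspecified elements vanish. By Eq.~\eqref{eq:mirror}, each block of $A^R$ has a mirror image, with all pairs of labels reversed and the opposite sign.

An \emph{edge} is an unordered pair $\{i,j\}$ with $i\neq j$. It owns the rows and columns $ij$ and $ji$, and the swap element
\begin{equation}
\sigma_{ij}=A_{ij,ji}=A^R_{ij,ji}=-\sigma_{ji}.
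\end{equation}
If $|\sigma_{ij}|=1$, this element by itself defines an antisymmetric unitary block of $A$ on $\ket{ij}$ and $\ket{ji}$.

\subsection{Elementary steps}

\emph{Closing a pair.} We say that two distinct oriented edges $(i,j)$ and $(i',j')$ form a pair of weight $w$, $0<w<1$, if
\begin{equation}
u=A^R_{ij,j'i'},\qquad u'=A^R_{i'j',ji}
\end{equation}
obey $|u|^2=|u'|^2=w$. We close the pair by choosing
\begin{equation}
\sigma_{ij}=\sqrt{1+\eta-w},\qquad\sigma_{i'j'}=-\sigma_{ij}\,uu'/w.
\label{eq:close}
\end{equation}
The block of $A^R$ with rows $ij$, $i'j'$ and columns $ji$, $j'i'$ is then
\begin{equation}
\begin{pmatrix}\sigma_{ij}&u\\u'&\sigma_{i'j'}\end{pmatrix},
\end{equation}
which is flat. Together with its mirror image, it occupies all rows and columns owned by the two edges.

\emph{Closing a single edge.} If $g=A_{ii,jj}$, the block of $A^R$ with rows and columns $ij$, $ji$ is
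\begin{equation}
\begin{pmatrix}g&\sigma_{ij}\\-\sigma_{ij}&-g\end{pmatrix}.
\label{eq:single}
\end{equation}
It is flat if $g\sigma_{ij}^*$ is imaginary and $|g|^2+|\sigma_{ij}|^2=1+\eta$.

\emph{Transferring weight.} Take distinct oriented edges $(i_a,j_a)$ whose swap elements are already fixed, with a common value $|\sigma_{i_aj_a}|^2=1-v$, $0<v<1$. For a real antisymmetric orthogonal matrix $H$, set
\begin{equation}
A_{i_aj_a,\,j_bi_b}=\sigma_{i_aj_a}\Big(\delta_{ab}+\sqrt{\tfrac{v}{1-v}}\,H_{ab}\Big).
\label{eq:transfer}
\end{equation}
This is a diagonal unitary times the orthogonal matrix $\sqrt{1-v}\,\openone+\sqrt v\,H$. With the transposed elements, it defines an antisymmetric unitary block of $A$ on the states owned by these edges, and leaves their swap elements unchanged. Since
\begin{equation}
A_{i_aj_a,\,j_bi_b}=A^R_{i_aj_b,\,j_ai_b},
\end{equation}
each nonzero $H_{ab}$ with $a<b$ makes $(i_a,j_b)$ and $(i_b,j_a)$ a pair of weight $vH_{ab}^2$. In every application below, these will be distinct edges that have not been used before. The step works for arbitrary phases of the $\sigma_{i_aj_a}$, so that the choices \eqref{eq:close} never conflict with it.

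\subsection{Initial blocks}

For $0\leq x\leq m/2$, let $E_x$ be the set of edges whose labels differ by $\pm x$ modulo $m$. These sets partition the edges. The set $E_0$ consists of the dimers $D_t=\{t,t+m\}$. For $m\geq3$, the set $E_1$ consists of all edges between $D_t$ and $D_{t+1}$, $t=0,\ldots,m-1$. We put $N=\lfloor(m-1)/2\rfloor$, and use the antisymmetric orthogonal matrices
\begin{equation}
Z(\alpha)=\begin{pmatrix}
0&\alpha&\beta&\beta\\
-\alpha&0&\beta&-\beta\\
-\beta&-\beta&0&\alpha\\
-\beta&\beta&-\alpha&0
\end{pmatrix},\quad\beta=\sqrt{\frac{1-\alpha^2}{2}}.
\end{equation}
The initial blocks take care of the states $\ket{ii}$ and of all edges outside $E_1,\ldots,E_N$. If $N\geq1$, they also split $E_1$ into pairs of weight $N\eta$.

\emph{Odd $m$.} Take $\alpha=\sqrt{(1+\eta)/2}$, so that $\beta^2=(1-\eta)/4=N\eta$. For $t=0,\ldots,m-1$, let $A$ act on the four states
\begin{equation}
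\begin{gathered}
\ket{t,t},\quad\ket{t+m,t+m},\\
\ket{t-1,t-1+m},\quad\ket{t-1+m,t-1}
\end{gathered}
\end{equation}
as $PZ(\alpha)P$, where $P=\mathrm{diag}(\ii,1,1,1)$. Each edge of $E_0$ then has $g=\pm\ii\alpha$ and $\sigma=\pm\alpha$, so that its block \eqref{eq:single} is flat. For $m=1$ this finishes the construction, and gives Eq.~\eqref{eq:qubit}.

For $m\geq3$, take $y\in D_t$ and write $D_{t-1}=\{k,l\}$. The remaining elements of the block are, up to transposition,
\begin{equation}
A_{yy,kl}=A^R_{yk,yl},\qquad A_{lk,yy}=A^R_{ly,ky}.
\end{equation}
They make $(y,k)$ and $(l,y)$ a pair of weight $\beta^2=N\eta$. As $t$ and $y$ vary, these pairs partition $E_1$.

\emph{Even $m$.} Put $\mu=m/2$ and take $\alpha=\sqrt\eta$, so that $\beta^2=(m-1)\eta$. For $t=0,\ldots,\mu-1$, let $A$ act as $Z(\alpha)$ on the states $\ket{yy}$ with
\begin{equation}
y=t,\quad t+m,\quad t+\mu,\quad t+\mu+m.
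\end{equation}
The edges of $E_0$ then have $g=\pm\alpha$, and we close them with $\sigma=\pm\ii$, which also completes their blocks in $A$. The edges of $E_\mu$ have $g=\pm\beta$, and we close them with $\sigma=\pm\ii\sqrt{1-v}$, where $v=\beta^2-\eta=2N\eta$. For $m=2$ we have $v=0$, and the construction is finished.

For $m\geq4$, consider the $\mu$ disjoint sets $Q_t=D_t\cup D_{t+\mu}$, where $Q_\mu=Q_0$. The edges of $E_\mu$ within each set form two perfect matchings between its dimers, which we call the first and the second. For $t=0,\ldots,\mu-1$, we apply Eq.~\eqref{eq:transfer} with $H=Z(0)$. As edges $a=1,2$ we use the first matching of $Q_t$, oriented from $D_t$ to $D_{t+\mu}$. As edges $a=3,4$ we use the second matching of $Q_{t+1}$, oriented from $D_{t+1+\mu}$ to $D_{t+1}$. Every edge of $E_\mu$ is used once. The resulting pairs have weight $v/2=N\eta$, and comprise the four edges between $D_t$ and $D_{t+1}$ and the four between $D_{t+\mu}$ and $D_{t+\mu+1}$. As $t$ varies, they again partition $E_1$.

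\subsection{Chain of rotations}

For $1\leq x\leq N$ we have $0<x<m-x<m$, so that $E_x$ consists of the $2d$ distinct edges $\{t+x,t\}$ and $\{t+m-x,t\}$, $t\in\mathbb{Z}_d$. Suppose that $E_x$ is split into pairs of weight $(N+1-x)\eta$, as we have arranged for $x=1$. Closing these pairs gives
\begin{equation}
|\sigma|^2=1-(N-x)\eta
\end{equation}
on all of $E_x$. If $x=N$, the swap elements have unit modulus and complete $A$. If $x<N$, we apply Eq.~\eqref{eq:transfer} with $v=(N-x)\eta$ and $H=\ii\sigma_y$ to the two edges
\begin{equation}
(t+x,\,t),\qquad(t-1+m-x,\,t-1),
\end{equation}
for each $t\in\mathbb{Z}_d$. This uses every edge of $E_x$ once, and produces the pairs
\begin{equation}
(t+x,\,t-1),\qquad(t-1+m-x,\,t)
\end{equation}
of weight $(N-x)\eta$. Their labels differ by $x+1$ and $m-x-1$, so that they partition $E_{x+1}$. The induction therefore continues up to $x=N$.

At the end, every basis state lies in exactly one antisymmetric unitary block of $A$. Every edge has been closed exactly once, and every nonzero element of $A^R$ lies in one of the resulting flat blocks. This proves Theorem \ref{thm:capacity}.

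\section{\label{app:monomial}Permutation gates with phases}

To prove Eq.~\eqref{eq:monomial}, let $A$ be an antisymmetric unitary with one nonzero element in each row. Then $A^R$ has exactly $d^2$ nonzero elements, all of unit modulus. View them as the links of a bipartite graph between rows and columns. Let $B$ be the submatrix of a connected component with $\ell\geq1$ links, and let $b$ be its rank. We claim that
\begin{equation}
\tr(BB^\dagger)^2\geq3\ell-2b.
\label{eq:component}
\end{equation}
If $\ell\geq2b$, this follows from $\tr(BB^\dagger)^2\geq\ell^2/b$ and $(\ell-b)(\ell-2b)\geq0$. Otherwise the component has at least $2b>\ell$ vertices, and is a tree with $\ell+1$ vertices. A tree has no cycles of length four, so that in terms of the vertex degrees $z$,
\begin{equation}
\tr(BB^\dagger)^2=\sum z^2-\ell\geq\sum(3z-2)-\ell=3\ell-2.
\end{equation}
This establishes Eq.~\eqref{eq:component}. Summing over the components and using Theorem \ref{thm:bound}, we obtain $\sum_n\lambda_n^2\geq3d^2-2d(d-1)=d^2+2d$, and hence $\Delta\geq2d$.

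\end{document}
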